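\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definitn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remrk}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zz}{\boldsymbol{\zeta}}

\begin{document}

\title{Exact Stability Threshold for MIMO Networked Control Systems with
Energy Harvesting Sensors and Plant Noise of Tail Index Near Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how heavy the tails of the plant noise may be when an
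unstable linear plant is observed by an energy harvesting sensor and controlled
over a Gaussian MIMO fading channel. Let the noise be i.i.d.\ with tail index
$p\in(2,4)$, so that its covariance is finite. We prove that under every causal
scheme the growth factor of the second moment of the state is at least
$\rho^{2}\exp\{-\Lambda(8(p-2)/p^{2})\}$. Here $\rho$ is the spectral radius of
the plant, and $\Lambda$ is a risk-sensitive exponent of the energy that the
sensor can deliver. Hence finite covariance does not guarantee stabilizability
for any unstable plant, even with an infinite battery. We then construct a
matching scheme from sequential tests. It uses output feedback, common
randomness, and knowledge of the i.i.d.\ fading and energy arrivals at both
ends. Let $p$ lie in an explicit interval $(2,p_0)$ determined by the link and
the state dimension. Then a controllable plant is mean-square stabilizable if
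the above factor is less than one. If it exceeds one, it is exactly the optimal
growth factor.
\end{abstract}

\section{Introduction}

Energy harvesting allows the wireless sensor of a networked control system
(NCS) to run without battery replacement. It also imposes a hard constraint: on
every sample path, the sensor can spend only what it has collected. A sensor
with an average power budget can answer a rare, large disturbance with a rare,
large signal. An energy harvesting sensor must wait for the energy to arrive,
and the unstable plant amplifies the disturbance in the meantime.

Cai and Lau \cite{CL} studied this situation for a multiple-input
multiple-output (MIMO) fading channel. Their sensor passes the state through a
limiter with an adaptive dynamic range, followed by a drift-minimizing precoder.
They state a sufficient condition for stability and a bound on the mean square
error (MSE). The condition does not involve the law of the plant noise, which
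only needs a finite covariance, and the bound involves only that covariance. We
ask how far a guarantee of this kind can hold when arbitrary nonlinear schemes
are allowed and all information about the state must cross the noisy channel.

Existing results suggest that the tails of the noise should hardly matter. Over
a noiseless digital link, a moment of any order above two suffices for
mean-square stabilization, and the required rate does not depend on that order
\cite{NE,KPRS}. Results for random rates use the same moment assumption
\cite{MFDN}. Over a Gaussian channel with an average power constraint, linear
schemes need only a finite variance \cite{SM,BMF}; see \cite{XMXX} for fading.
Moreover, a harvesting transmitter with an infinite battery has the same Shannon
capacity as one with an average power constraint \cite{OU}.

Less is known for general noisy channels. The anytime capacity theorem of Sahai
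and Mitter \cite{SM} concerns bounded plant noise. Y\"uksel \cite{Y} gives
sufficient conditions for second moment stability with Gaussian plant noise over
discrete memoryless channels, and notes the absence of a converse. The energy
harvesting studies \cite{NLD,WGNP} use packet models, in which one successful
transmission delivers a measurement of any size.

We show that the tails can be the binding constraint, and we find the resulting
threshold. The contributions are as follows.
\begin{itemize}
\item \textbf{A Lower Bound for All Causal Schemes:} For i.i.d.\ noise of tail
index $p\in(2,4)$, the growth factor of $\EE\|\x(n)\|^2$ is at least
$\rho^2e^{-\Lambda(\kappa_p)}$, where $\kappa_p=8(p-2)/p^2$ (Theorem
\ref{thm:conv}). For every unstable plant this exceeds one when $p$ is close
enough to two, whatever the battery capacity.
\item \textbf{Event-Driven Range Adaptation:} We adapt the dynamic range by a
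ladder of sequential tests sent over the noisy channel itself. The scheme needs
output feedback, common randomness, and fading and arrivals known at both ends.
It stabilizes the plant against independent noise with bounded $p$-th moment if
$\rho^2<e^{\Lambda(\kappa_p)}$ and a separate block coding condition holds
(Theorem \ref{thm:ach}).
\item \textbf{Exact Threshold and Exact Growth Factor:} For $p$ in an explicit
interval $(2,p_0)$, the two results match for every controllable unstable plant
of the given dimension (Theorem \ref{thm:exact}). For example, with a constant
signal-to-noise ratio (SNR) $\bar g$ per slot, the critical spectral radius on
this interval is $\exp\{4(p-2)\bar g/p^2\}$. For $p_0\le p<4$ the stability
conditions match under an additional coding margin. We do not decide stability
at the threshold itself.
\end{itemize}

Several ingredients are borrowed. Zooming is due to Brockett and Liberzon
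\cite{BL}. The alternation of magnitude tests and data transmission follows
Kostina, Peres, Ranade and Sellke \cite{KPRS}, and drift analysis at random
times follows \cite{YM}. We also use Wald's sequential test \cite{Wald}, binary
confirmation signals as in \cite{YI}, the tilted measure of \cite{SGB}, and
standard random coding \cite{G}. What is new is the exact balance between false
alarms and plant growth during detection, in both the scheme and the converse.

\textit{Notations:} Bold letters are vectors or matrices, $\|\cdot\|$ is the
Euclidean or spectral norm, and $(\cdot)^H$ is the conjugate transpose. We write
$a^+=\max\{a,0\}$ and $\EE[X;\mathcal E]=\EE[X\mathbf 1_{\mathcal E}]$.
Logarithms are natural.

\section{System Model}

We use the plant, channel and battery of \cite{CL}, and place no structural
restriction on the sensor or the controller.

\subsection{Stochastic MIMO Plant Model}

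The state $\x(n)\in\mathbb R^K$ obeys
\begin{equation}
\x(n+1)=\A\x(n)+\B\uu(n)+\w(n),\qquad \x(0)=\mathbf 0 .
\end{equation}
The pair $(\A,\B)$ is controllable, $\A$ has spectral radius $\rho>1$, and
$\lambda=\log\rho$. The noise is i.i.d.\ unless stated otherwise.

\begin{definitn}
\textsl{(Tail Index)} The noise has tail index $p$ if
$\EE\|\w(0)\|^{p'}<\infty$ for all $0<p'<p$, and
$\EE|\vv^H\w(0)|^{p'}=\infty$ for all $p'>p$, where $\vv$ is some unit left
eigenvector of $\A$ whose eigenvalue has modulus $\rho$.
\end{definitn}

An example is noise with independent Student-$t$ coordinates with $p$ degrees of
freedom.

\begin{definitn}
\textsl{(Stability and Growth Factor)} For a given scheme, let
\begin{equation}
J=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\EE\|\x(n)\|^2,\qquad
\Gamma=\limsup_{n\to\infty}\big(\EE\|\x(n)\|^2\big)^{1/n}.
\end{equation}
The plant is stabilizable if some scheme has $J<\infty$.
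\end{definitn}

This is the stability criterion of \cite{CL}. Note that $J<\infty$ implies
$\Gamma\le1$.

\subsection{MIMO Channel and Energy Queue Model}

In slot $n$, of duration $\tau$, the sensor sends $\q(n)\in\mathbb C^{N_s}$ and
the controller receives
\begin{equation}
\y(n)=\HH(n)\q(n)+\mathbf z(n),\qquad
\mathbf z(n)\sim\mathcal{CN}(\mathbf 0,\mathbf I_{N_c}).
\end{equation}
The energy spent is $\epsilon(n)=\tau\|\q(n)\|^2$. With arrivals
$\alpha(n)\ge0$ and battery capacity $\theta\in(0,\infty]$, every sample path
must satisfy
\begin{equation}\label{eq:queue}
0\le\epsilon(n)\le E(n),\qquad
E(n+1)=\min\{E(n)-\epsilon(n)+\alpha(n),\theta\}.
\end{equation}
The initial charge $E(0)\le\theta$ is a finite constant. The recursion is
monotone, so a transmission rule designed for an empty battery can be started at
any time.

\begin{assumption}
\textsl{(Fading and Renewable Energy)} The sequences $\HH(n)$, $\alpha(n)$ and
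$\mathbf z(n)$ are i.i.d., and are independent of one another and of the plant
noise. Also, $\Pr(\HH\ne\mathbf 0)>0$ and $\Pr(\alpha>0)>0$.
\end{assumption}

\subsection{Information Structure}

At the start of slot $n$, both ends know $\HH(i)$ for $i\le n$, and $\alpha(i)$
and $\y(i)$ for $i<n$. They also share independent common randomness. A
\emph{scheme} chooses $\q(n)$ as a measurable function of this information and
$\x(0),\dots,\x(n)$, subject to \eqref{eq:queue}. It chooses $\uu(n)$ as a
measurable function of the common information and $\y(n)$. A lower bound in this
model remains valid if any of this information is withheld.

\begin{center}
\fbox{Challenge 1: Saturation Must Be Reported over the Noisy Channel.}
\end{center}

A controller that readily believes a report of a large disturbance will
sometimes apply a large control by mistake. A cautious controller lets real
disturbances grow. The next section quantifies this conflict.

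\section{Lower Bound via the Received Energy Exponent}

\subsection{Received Energy Exponent}

A \emph{schedule} is a sequence $\epsilon(n)$ satisfying \eqref{eq:queue}, where
$\epsilon(n)$ is a function of $(\HH(i))_{i\le n}$, $(\alpha(i))_{i<n}$ and an
auxiliary random variable independent of the fading and arrivals. A
\emph{stopping time} $T$ is one for which $\{T=n\}$ is determined by the
auxiliary variable and $(\HH(i),\alpha(i))_{i<n}$. Put
\[
g(n)=\|\HH(n)\|^2\epsilon(n)/\tau,\qquad G_n=\sum_{i<n}g(i).
\]

\begin{definitn}
\textsl{(Received Energy Exponent)} For $\kappa>0$, let
\begin{equation}\label{eq:Lambda}
\Lambda(\kappa)=\sup_{n\ge1}\ \sup_{\text{schedules with }E(0)=0}\
-\frac1n\log\EE\,e^{-\kappa G_n}.
\end{equation}
\end{definitn}

The inner supremum is a dynamic program for the battery, and does not involve
the plant. Let $\bar g=\|\HH\|^2\min\{\alpha,\theta\}/\tau$ denote the SNR
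obtained by spending each arrival in the next slot.

\begin{lemma}\label{lem:prop}
\textsl{(Properties of $\Lambda$)} The function $\Lambda$ is positive, finite,
nondecreasing and continuous on $(0,\infty)$. For every $b>0$,
\begin{equation}\label{eq:bounds}
-\log\EE\,e^{-\kappa\bar g}\le\Lambda(\kappa)\le
\kappa b^2/\tau-\log\Pr(\|\HH\|^2\le b,\ \alpha\le b).
\end{equation}
In particular, $\Lambda(\kappa)\to0$ as $\kappa\to0$, uniformly in $\theta$. The
first inequality is an equality if $\|\HH\|$ is constant.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Neither a random horizon nor an initial charge improves the exponent.

\begin{lemma}\label{lem:stop}
\textsl{(Stopped Energy Inequality)} Let $\Lambda'>\Lambda(\kappa)$ and fix
$E(0)$. There is $c_0>0$ such that
$\EE\,e^{\Lambda'T-\kappa G_T}\ge c_0$ for every schedule and every bounded
stopping time $T\ge1$.
\end{lemma}
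\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Necessary Condition for NCS Stability}

For $2<p<4$, define
\begin{equation}
\kappa_p=\frac{8(p-2)}{p^2}=4\Big(1-\frac2p\Big)\frac2p .
\end{equation}
This quantity increases from $0$ to $1$.

\begin{thm}\label{thm:conv}
\textsl{(Lower Bound on the Growth Factor)} If the noise has tail index
$p\in(2,4)$, then every scheme satisfies
\begin{equation}
\Gamma\ge\rho^2e^{-\Lambda(\kappa_p)} .
\end{equation}
In particular, the plant is not stabilizable if $\rho^2>e^{\Lambda(\kappa_p)}$.
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remrk}
\textsl{(Comparison with the Covariance-Driven Limiter)} The controller in
\cite{CL} is given the saturation indicator and the effective precoder at no
cost. These depend on the state, so Theorem \ref{thm:conv} does not cover that
information structure. However, \cite[Theorem 2]{CL} fails as stated for a more
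direct reason.

Take a scalar plant with gain $a>1$, with initial state and estimate zero. The
virtual covariance in \cite{CL} is $O(a^{2n})$, so the limiter range is at most
$Ca^n$ for a constant $C$. The filter gain is zero in slot $0$, and the
estimator ignores saturated slots. Consider the event
$|w(0)|>aC+\sum_{j\ge1}a^{-j}|w(j)|$. On it, induction shows that the estimate
and the control remain zero and that $|x(n)|>Ca^n$ for all $n\ge1$. The event
has positive probability for any unbounded i.i.d.\ noise of finite variance, so
$J=\infty$. Yet the hypothesis of that theorem holds for a constant channel, a
small saturation parameter, and sufficiently large constant arrivals and battery
capacity. The range therefore has to be able to expand faster than the plant.
\end{remrk}

\section{Event-Driven Range Adaptation and Precoding Solution}

\begin{center}
\fbox{Challenge 2: Expanding the Range as Fast as False Alarms Permit.}
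\end{center}

The scheme runs in cycles. Each cycle consists of a range test of random length
and a block code of fixed length.

\subsection{Sequential Range Test}\label{sec:test}

Fix $p\in(2,4)$ and $r>\rho$ with $2\log r<\Lambda(\kappa_p)$. By
\eqref{eq:Lambda} and continuity in $s$, there are a length $m$, a schedule from
an empty battery, and $s\in(0,1-2/p)$ such that
\begin{equation}\label{eq:psi}
\psi=r^{2m}\,\EE\,e^{-4s(1-s)G_m}<1 .
\end{equation}
Let $C_0=r^{2m}/(1-\psi)$. Since $(1-s)(p-2)/2>s$, we can fix $h>0$ so large
that
\begin{equation}\label{eq:M}
M=\big(e^{(1-s)h}/(2C_0)\big)^{1/2}\quad\text{satisfies}\quad
M^{p-2}\ge2C_0e^{sh}.
\end{equation}
In particular $M>1$. A second threshold $d>0$ is chosen later.

\textit{Frame:} A frame sends a sign $b\in\{\pm1\}$ in $m$ slots, using a fresh
copy of the schedule. Let $\mathbf f(n)$ and $\mathbf a(n)$ be unit vectors with
$\HH(n)\mathbf f(n)=\|\HH(n)\|\mathbf a(n)$. The sensor sends
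$\q(n)=b\sqrt{\epsilon(n)/\tau}\,\mathbf f(n)$. Both ends compute the frame's
log-likelihood ratio, which is the sum of
$4\sqrt{g(n)}\,\mathrm{Re}\{\mathbf a(n)^H\y(n)\}$ over its slots.

\textit{Stage:} A stage repeats frames with the same sign and adds up their
log-likelihood ratios. It ends with the decision ``up'' when the sum is at least
$h$, and with ``down'' when the sum is at most $-d$.

\textit{Ladder:} To report a number $\chi\ge0$, the sensor runs stages
$i=0,1,2,\dots$. In stage $i$ it sends $b=+1$ if $\chi>M^i$, and $b=-1$
otherwise. The test ends at the first ``down''. Let $I$ be the index of that
stage and let $T$ be the total number of slots used.

\begin{lemma}\label{lem:ladder}
\textsl{(Cost of the Range Test)} The test ends almost surely. With
$C_1=4C_0M^p$, for all $\chi\ge0$ and $d>0$,
\begin{align}
\EE\big[r^{2T}M^{2I}(\chi/M^I)^p;\ \chi>M^I\big]
&\le C_1e^{-(1-s)d}\chi^p,\label{eq:miss}\\
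\EE\big[r^{2T}\max\{M^I,\chi\}^2\big]&\le C_1e^{sd}(1+\chi^p).\label{eq:total}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remrk}
\textsl{(Interpretation of $\kappa_p$)} Weight each outcome by the plant growth
$r^{2T}$. A false ``up'' then has weight of order at most $e^{-(1-s)h}$, which
pays for multiplying the squared range by $M^2\approx e^{(1-s)h}$. A correct
``up'' has weight of order at most $e^{sh}$. Climbing to a disturbance of size
$\chi$ thus costs about $\chi^2\chi^{2s/(1-s)}=\chi^{2/(1-s)}$. This equals
$\chi^p$ at $s=1-2/p$, where $4s(1-s)=\kappa_p$.
\end{remrk}

\subsection{Transmission within the Range}

An $N$-slot \emph{block code} conveys a point $\zz$ of the unit ball of
$\mathbb R^K$ and produces an estimate $\hat\zz$ in that ball. It starts from an
empty battery and may use the common information of Section II-C.

\begin{definitn}
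\textsl{(Noise-Free Decay Rate)} For $p\ge2$, let $\nu_p(\A)$ be the supremum of
all real $\nu$ such that, for infinitely many $N$, some $N$-slot block code has
$\EE\|\A^N(\zz-\hat\zz)\|^p\le e^{-p\nu N}$ for every $\|\zz\|\le1$.
\end{definitn}

This rate does not depend on the plant noise. Define the positive constant
\begin{equation}
R_0=-\log\EE\min\Big\{\frac{1+e^{-\bar g}}2,\ \frac4{\bar g}\Big\}.
\end{equation}

\begin{lemma}\label{lem:code}
\textsl{(Bounds on the Decay Rate)} For $p\ge2$:
\begin{enumerate}
\item $\nu_p(\A)\ge R_0/(K+p)-\lambda$.
\item $p\,\nu_p(\A)\ge2\nu_2(\A)-(p-2)\lambda$.
\item If the plant is stabilizable from $E(0)=0$ for some i.i.d.\ noise whose
density is bounded away from zero near the origin, then $\nu_2(\A)\ge0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\subsection{Closed-Loop Scheme}\label{sec:loop}

Choose $C_A\ge1$ with $\|\A^n\|\le C_Ar^n$ for all $n$. Choose
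$\boldsymbol\Xi$ such that $\A-\B\boldsymbol\Xi$ has spectral radius less than
one. Given a block length $N$ and a noise level $W>0$, set
\begin{equation}\label{eq:par}
c=r^{\frac{p-2}{4-p}},\qquad d=\frac{2p}{p-2}N\log c,\qquad
L_0=\frac{(cr)^NW}{r-1}.
\end{equation}
Both ends keep an estimate $\hat\x$, initially $\mathbf 0$, and a dynamic range
$L$, initially $L_0$. In each slot the controller applies
$\uu(n)=-\boldsymbol\Xi\hat\x(n)$, and the estimate is propagated by
$\hat\x(n+1)=\A\hat\x(n)+\B\uu(n)$. Let $\ee$ be the value of $\x-\hat\x$ at the
start of a cycle. The cycle has three parts.
\begin{itemize}
\item \textbf{Test Mode:} Run the ladder for the fixed number $\chi=\|\ee\|/L$.
Put $Z=C_Ar^TM^I$ and $\zz=\A^T\ee/(ZL)$, where $\A^T$ is the $T$-th power of
$\A$. Then $\|\zz\|\le\chi/M^I$.
\item \textbf{Data Mode:} Use the $N$-slot block code to send $\zz$ if
$\chi\le M^I$, and to send $\mathbf 0$ otherwise.
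\item \textbf{Update:} Add $ZL\A^N\hat\zz$ to the estimate, and replace $L$ by
$L'=\max\{c^{-N}ZL,L_0\}$.
\end{itemize}
Noise that arrives during a cycle is left to the next cycle.

\begin{thm}\label{thm:ach}
\textsl{(Sufficient Condition and Cost Bound)} Let $2<p<4$, and suppose that
\begin{equation}\label{eq:suff}
\rho^2<e^{\Lambda(\kappa_p)}\qquad\text{and}\qquad
\nu_p(\A)>\frac{p-2}{4-p}\,\lambda .
\end{equation}
Then the parameters can be chosen so that $J\le CW^2$ for every independent
noise sequence with $\sup_n\EE\|\w(n)\|^p\le W^p$. The constant $C$ depends
neither on $W$ nor on the noise laws. The time-averaged estimation MSE obeys a
bound of the same form.
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\section{Stability Analysis}

\subsection{Exact Threshold for NCS Stability}

Consider the condition
\begin{equation}\label{eq:p0}
(K+p)\,\Lambda(\kappa_p)<(4-p)\,R_0 .
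\end{equation}
By Lemma \ref{lem:prop}, its left side is continuous and increasing in $p$, and
tends to zero as $p\downarrow2$. Hence, within $(2,4)$, it holds exactly on a
nonempty interval $(2,p_0)$. This interval depends on the plant only through
$K$.

\begin{thm}\label{thm:exact}
\textsl{(Exact Threshold and Growth Factor)} Let the noise have tail index
$p\in(2,4)$.
\begin{enumerate}
\item Suppose that $p<p_0$, or that $\nu_2(\A)>2\lambda(p-2)/(4-p)$. Then the
plant is stabilizable if $\rho^2<e^{\Lambda(\kappa_p)}$, and it is not
stabilizable if $\rho^2>e^{\Lambda(\kappa_p)}$.
\item If $p<p_0$ and $\rho^2\ge e^{\Lambda(\kappa_p)}$, then
\begin{equation}
\inf_{\text{schemes}}\Gamma=\rho^2e^{-\Lambda(\kappa_p)} .
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

The results have the following consequences for design.
\begin{itemize}
\item \textsl{Noise Moment Requirement:} Fix any unstable plant and any laws of
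$\HH$ and $\alpha$. By Lemma \ref{lem:prop} and Theorem \ref{thm:conv}, some
zero-mean noise with a finite moment of order above two defeats every scheme,
for every $\theta\le\infty$. Thus an infinite battery is not equivalent to an
average power constraint for stabilization, although it is for capacity
\cite{OU}.
\item \textsl{Precoder Requirement:} Under the hypotheses of Theorem
\ref{thm:exact}, the threshold involves only the spectral radius of $\A$ and the
largest singular value of $\HH$. For $p<p_0$, beamforming on one spatial channel
attains it. The product of the unstable eigenvalues, which appears in the
condition of \cite{CL}, does not enter.
\item \textsl{Energy Arrival Requirement:} If $\|\HH\|$ is constant, the
condition $\rho^2<e^{\Lambda(\kappa_p)}$ has the closed form
\begin{equation}\label{eq:closed}
\rho^2\,\EE\exp\Big\{-\frac{8(p-2)}{p^2}\,
\frac{\|\HH\|^2\min\{\alpha,\theta\}}{\tau}\Big\}<1 .
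\end{equation}
Unlike the condition of \cite{CL}, it does not require $\EE[1/\alpha]<\infty$,
so it allows Poisson arrivals.
\end{itemize}

\subsection{Cases That Remain Open}

For an initially empty battery and noise with a density as in Lemma
\ref{lem:code}, the plant is not stabilizable when $\nu_2(\A)<0$. In that
setting, with $2<p<4$, two cases are left undecided. One is the equality
$\rho^2=e^{\Lambda(\kappa_p)}$. The other is $\rho^2<e^{\Lambda(\kappa_p)}$ with
$p\ge p_0$ and $0\le\nu_2(\A)\le2\lambda(p-2)/(4-p)$. The test mode takes slots
away from the data mode, and we do not know whether some loss of this kind is
unavoidable. We also do not claim that the threshold can be attained without
output feedback, or with arrivals hidden from the controller.

\section{Numerical Results}

We evaluate the formulas for a scalar plant with constant SNR $\bar g$. Here
$\Lambda(\kappa)=\kappa\bar g$. For $2\lambda<\bar g$, condition
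\eqref{eq:closed} becomes
\begin{equation}
p>\frac{4}{1+\sqrt{1-2\lambda/\bar g}} .
\end{equation}
The endpoint $p_0$ tends to about $2.17$ as $\bar g\to0$, and $p_0-2$ is of
order $(\log\bar g)/\bar g$ as $\bar g\to\infty$. The effect is therefore most
visible at low SNR.

As a baseline, replace \eqref{eq:queue} by an average power constraint with the
same SNR. A linear scheme on one real channel dimension then handles any
finite-variance noise when $\rho<\sqrt{1+2\bar g}$ \cite{SM,BMF}. Every row of
the following table satisfies \eqref{eq:p0}, so its critical gain is exact up to
rounding.

\begin{center}
\begin{tabular}{ccccc}
\hline
$\bar g$ & $p$ & Two sides of \eqref{eq:p0} & Critical gain
$e^{\Lambda(\kappa_p)/2}$ & Baseline $\sqrt{1+2\bar g}$\\
\hline
$0.1$ & $2.15$ & $0.082<0.090$ & $1.013$ & $1.095$\\
$1$ & $2.1$ & $0.562<0.722$ & $1.095$ & $1.732$\\
$10$ & $2.025$ & $1.475<1.810$ & $1.276$ & $4.583$\\
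\hline
\end{tabular}
\end{center}

For instance, take $\bar g=1$, $p=2.1$ and $\rho=1.2$. The baseline is stable.
With energy harvesting, the optimal growth factor of the second moment is about
$1.201$ per slot.

\section{Conclusion}

We have shown that an energy harvesting sensor needs strictly more than two
moments of the plant noise when saturation must be reported over the noisy
channel. Assume output feedback, common randomness, and fading and arrivals
known at both ends. Then for tail indices in $(2,p_0)$ the critical spectral
radius is $e^{\Lambda(\kappa_p)/2}$, and the optimal growth factor above it is
$\rho^2e^{-\Lambda(\kappa_p)}$. Both limits are approached by a dynamic range
driven by sequential tests.

\appendix

\subsection{Proof of Lemma \ref{lem:prop}}

The schedule $\epsilon(0)=0$, $\epsilon(i)=\min\{\alpha(i-1),\theta\}$ makes
$G_n$ a sum of $n-1$ independent copies of $\bar g$. Letting $n\to\infty$ gives
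the lower bound in \eqref{eq:bounds}, which is positive. From an empty battery,
no schedule spends more than $\sum_{i<n-1}\min\{\alpha(i),\theta\}$ in $n$
slots. This gives equality when $\|\HH\|$ is constant.

If $\|\HH(i)\|^2\le b$ and $\alpha(i)\le b$ for all $i<n$, then
$G_n\le nb^2/\tau$. Restricting the expectation to this event gives the upper
bound. Letting $\kappa\to0$ and then $b\to\infty$ gives the uniform limit.
Finally, for $\kappa<\kappa'$, monotonicity and Jensen's inequality give
$\Lambda(\kappa)\le\Lambda(\kappa')\le(\kappa'/\kappa)\Lambda(\kappa)$, which
proves continuity.

\subsection{Proof of Lemma \ref{lem:stop}}

First let $E(0)=0$. We show that $c_0=1$ works. Suppose that $1\le T\le n_0$ and
$\EE e^{\Lambda'T-\kappa G_T}<1$. Run independent copies of the stopped schedule
one after another, each treating the battery as empty at its start. The products
of their factors $e^{\Lambda'T-\kappa G_T}$ form a supermartingale. Stop it at
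the first copy that brings the total duration to at least $n$. This takes at
most $n$ copies and fewer than $n+n_0$ slots. Optional stopping shows that the
concatenated schedule has $\EE e^{-\kappa G_{n+n_0}}\le e^{-\Lambda'n}$. Letting
$n\to\infty$ gives $\Lambda(\kappa)\ge\Lambda'$, a contradiction.

Now let $E(0)>0$. Decreasing $\Lambda'$ slightly only strengthens the claim, so
we may assume $e^{\Lambda'}\Pr(\alpha=0)\ne1$.

Suppose $e^{\Lambda'}\Pr(\alpha=0)<1$. Let $S$ be the time that an idle, empty
battery needs to reach the level $E(0)$. For every $t>0$ we have
$\Pr(S>n)\le e^{tE(0)}(\EE e^{-t\alpha})^n$. Taking $t$ large shows that
$\EE e^{\Lambda'S}<\infty$. Consider the schedule that starts empty, waits $S$
slots, and then runs the given schedule. Apply the first part with the stopping
time $\min\{S+T,n\}$. Dominated convergence as $n\to\infty$ and independence
give $\EE e^{\Lambda'S}\cdot\EE e^{\Lambda'T-\kappa G_T}\ge1$.

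Suppose instead $e^{\Lambda'}\Pr(\alpha=0)>1$. Choose $b$ with
$e^{\Lambda'}\Pr(\alpha=0,\|\HH\|^2\le b)\ge1$. Let $Y_n$ be the indicator that
$\alpha(i)=0$ and $\|\HH(i)\|^2\le b$ for all $i<n$. Then $e^{\Lambda'n}Y_n$ is
a submartingale, so $\EE[e^{\Lambda'T}Y_T]\ge1$. On $\{Y_T=1\}$ we have
$G_T\le bE(0)/\tau$. Hence $c_0=e^{-\kappa bE(0)/\tau}$ works.

\subsection{Proof of Theorem \ref{thm:conv}}

Suppose that a scheme has $\Gamma<\rho^2e^{-\Lambda(\kappa_p)}$. By continuity,
choose $p'\in(p,4)$ and $\Lambda'>\Lambda(\kappa_{p'})$ with
$\Gamma<\rho^2e^{-\Lambda'}$. Then, for some $n_1\ge1$,
\begin{equation}\label{eq:series}
\sum_{n\ge n_1}e^{\Lambda'n}\rho^{-2n}\,\EE\|\x(n)\|^2<\infty .
\end{equation}
In this proof, $s=1-2/p'\in(0,1/2)$ and $\kappa=\kappa_{p'}=4s(1-s)$. Let
$\omega=\vv^H\w(0)$, and choose $t_0>0$ with $\Pr(|\omega|\le t_0)\ge1/2$. For
$t\ge2t_0$, put $\pi_t=\Pr(|\omega|>t)\in(0,1/2]$. We shall prove that
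$\pi_t=O(t^{-p'})$. This gives $\omega$ finite moments of all orders in
$(p,p')$, which contradicts the definition of the tail index.

\textit{Step 1: Two hypotheses.} Independently draw $\w_0$ from the law of
$\w(0)$ given $|\omega|\le t_0$, and $\w_1$ from its law given $|\omega|>t$. Fix
these two vectors, the later plant noise and the common randomness. An overbar
will denote the average over these fixed quantities.

Let $P_j$ be the law of the process $(\HH,\alpha,\y)$ when $\w(0)=\w_j$. Let
$\mathcal F_n$ be generated by its first $n$ slots. Under $P_j$, given
$\mathcal F_n$ and $\HH(n)$, the output $\y(n)$ is Gaussian with identity
covariance and mean $\mm_j(n)=\HH(n)\q_j(n)$. Here $\q_j(n)$ is determined by
$\mathcal F_n$ and $\HH(n)$. Define
\[
\ell_n=\frac{dP_1}{dP_0}\Big|_{\mathcal F_n},\qquad o_n=\pi_t\ell_n,\qquad
\beta_n=\EE_{P_0}\min\{1,o_n\}\le\pi_t .
\]
Along a given realization of $(\HH,\alpha,\y)$, the controls are the same under
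both hypotheses. The two values $\eta_0,\eta_1$ of $\vv^H\x(n)$ are therefore
$\mathcal F_n$-measurable, and $|\eta_1-\eta_0|\ge\rho^{n-1}t/2$ for $n\ge1$.
Using $|\eta_0|^2+|\eta_1|^2\ge|\eta_1-\eta_0|^2/2$, we obtain
\begin{equation}\label{eq:two}
\EE\|\x(n)\|^2\ge
\overline{\EE_{P_0}\big[\tfrac12|\eta_0|^2+o_n|\eta_1|^2\big]}
\ge\tfrac1{16}\rho^{2n-2}t^2\,\bar\beta_n .
\end{equation}

\textit{Step 2: One schedule bounds the signal distance.} Put
$\epsilon(n)=\tau(\|\q_0(n)\|^2+\|\q_1(n)\|^2)/2$. The update in
\eqref{eq:queue} is concave and nondecreasing in $E(n)-\epsilon(n)$. By
induction, the battery level under $\epsilon$ is at least the mean of the levels
under the two hypotheses. So $\epsilon$ is feasible on every path. Its received
energy $G_n$ satisfies
\begin{equation}\label{eq:D}
D_n:=\sum_{i<n}\|\mm_1(i)-\mm_0(i)\|^2\le4G_n .
\end{equation}

\textit{Step 3: Two changes of measure.} Let $\phi_{\mm}$ be the density of
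$\mathcal{CN}(\mm,\mathbf I)$. Completing the square gives
\begin{equation}\label{eq:gauss}
\phi_{\mm_0}^{\,s}\phi_{\mm_1}^{\,1-s}
=e^{-s(1-s)\|\mm_1-\mm_0\|^2}\phi_{s\mm_0+(1-s)\mm_1}.
\end{equation}
Define $Q$ like $P_j$, but with conditional output mean
$s\mm_0(n)+(1-s)\mm_1(n)$. Then, on $\mathcal F_n$,
\begin{equation}\label{eq:Q}
e^{-s(1-s)D_n}\,dQ=\ell_n^{1-s}\,dP_0 .
\end{equation}
Let $X_n=\ell_n^{2s-1}$, so that $X_0=1$. Applying \eqref{eq:gauss} with $s$ and
with $1-s$ shows that $\EE_Q[X_{n+1}\mid\mathcal F_n,\HH(n)]=X_n$.

We next exclude paths on which $\ell_n$ becomes small, without changing the law
of the fading or the arrivals. Define $\tilde Q$ slot by slot, by multiplying
the conditional density of $\y(n)$ under $Q$ by
\[
\frac{(2-X_{n+1})^+}{\EE_Q[(2-X_{n+1})^+\mid\mathcal F_n,\HH(n)]}.
\]
The denominator is at least $2-X_n$. By induction, this is positive
$\tilde Q$-almost surely, so $\tilde Q$ is well defined. The resulting bounds
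telescope, and
\begin{equation}\label{eq:Qt}
\frac{d\tilde Q}{dQ}\Big|_{\mathcal F_n}\le(2-X_n)^+\le2\cdot\mathbf 1\{X_n<2\}.
\end{equation}
Under $\tilde Q$, each output is drawn from a kernel that depends only on the
past and the current fading. The outputs can thus be generated from auxiliary
randomness independent of $(\HH,\alpha)$. Hence $\epsilon$ is a schedule under
$\tilde Q$.

\textit{Step 4: Stopping at even odds.} Fix $n_0\ge n_1$. Let $T$ be the smaller
of $n_0$ and the first $n\ge1$ with $o_n\ge1$. Apply Lemma \ref{lem:stop} under
$\tilde Q$, and then use \eqref{eq:D}, \eqref{eq:Qt} and \eqref{eq:Q}:
\[
c_0\le\EE_{\tilde Q}\,e^{\Lambda'T-\kappa G_T}
\le2\,\EE_Q\big[e^{\Lambda'T-s(1-s)D_T};X_T<2\big]
=2\,\EE_{P_0}\big[e^{\Lambda'T}\ell_T^{1-s};X_T<2\big].
\]
Multiply by $\pi_t^{1-s}$, which turns $\ell_T$ into $o_T$, and split the last
expectation into two parts.

On $\{o_T\ge1\}$ we have $o_T^{1-s}\le o_T$. The process $o_n$ is a
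$P_0$-martingale, and $o_{n-1}<1$ on $\{T\ge n\}\in\mathcal F_{n-1}$. Therefore
\[
\EE_{P_0}[o_n;T=n]\le\EE_{P_0}[o_n;T\ge n]
=\EE_{P_0}[o_{n-1};T\ge n]\le\beta_{n-1}.
\]
On $\{o_T<1,X_T<2\}$ we have $T=n_0$ and $\ell_T>2^{-1/(1-2s)}$. So there
$o_T^{1-s}\le C_t\min\{1,o_{n_0}\}$, where $C_t=(2^{1/(1-2s)}/\pi_t)^s$.
Combining the two parts and averaging over the fixed quantities yields
\[
\frac{c_0}2\,\pi_t^{1-s}\le\sum_{n=0}^{n_0-1}e^{\Lambda'(n+1)}\bar\beta_n
+C_te^{\Lambda'n_0}\bar\beta_{n_0}.
\]
By \eqref{eq:series} and \eqref{eq:two}, the last term vanishes as
$n_0\to\infty$. In the sum, use $\bar\beta_n\le\pi_t$ for $n<n_1$ and
\eqref{eq:two} for $n\ge n_1$. This gives $\pi_t^{1-s}\le C(\pi_t+t^{-2})$, with
$C$ independent of $t$. Since $\pi_t\to0$ and $s>0$, it follows that
$\pi_t^{1-s}=O(t^{-2})$. As $1-s=2/p'$, this is the required bound.

\subsection{Proof of Lemma \ref{lem:ladder}}

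Given the fading and the scheduled energies, the log-likelihood ratio of a frame
with sign $b$ is Gaussian with mean $4bG_m$ and variance $8G_m$. Let $S_j$ be
the sum over $j$ independent such frames. By \eqref{eq:psi},
\[
r^{2mj}\,\EE e^{-tbS_j}=\big(r^{2m}\,\EE e^{-4t(1-t)G_m}\big)^j=\psi^j
\qquad\text{for }t\in\{s,1-s\}.
\]
Let a stage use $F$ frames. If $b=+1$, Markov's inequality with $t=s$ and with
$t=1-s$ gives
\begin{align*}
\EE r^{2mF}&\le\sum_{j\ge0}r^{2m(j+1)}\Pr(S_j<h)\le C_0e^{sh},\\
\EE[r^{2mF};\text{down}]&\le\sum_{j\ge1}r^{2mj}\Pr(S_j\le-d)\le C_0e^{-(1-s)d}.
\end{align*}
If $b=-1$, the same argument gives $\EE r^{2mF}\le C_0e^{sd}$ and
$\EE[r^{2mF};\text{up}]\le C_0e^{-(1-s)h}=1/(2M^2)$.

Let $k=\min\{i\ge0:\chi\le M^i\}$. Stage $i$ has $b=+1$ exactly when $i<k$, and
the stages are independent. Each stage is almost surely finite, and each stage
$i\ge k$ ends ``up'' with probability at most $1/2$. So the test ends almost
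surely. By \eqref{eq:M}, $M^2C_0e^{sh}\le M^p/2$. Multiplying the bounds for the
stages gives
\[
M^{2i}\,\EE[r^{2T};I=i]\le
\begin{cases}
(M^p/2)^i\,C_0e^{-(1-s)d},& i<k,\\
(M^p/2)^k\,2^{-(i-k)}\,C_0e^{sd},& i\ge k.
\end{cases}
\]
Multiply the first line by $(\chi/M^i)^p$ and sum over $i<k$. The result is at
most $2C_0e^{-(1-s)d}\chi^p$, which proves \eqref{eq:miss}. Since
$M^k\le M\max\{1,\chi\}$, the second line sums to at most
$2C_0M^pe^{sd}(1+\chi^p)$. On $\{I<k\}$ we have
$\chi^2\le M^{2I}(\chi/M^I)^p$. Adding the two sums proves \eqref{eq:total}.

\subsection{Proof of Lemma \ref{lem:code}}

\textit{Part 1.} Let $\delta=e^{-NR_0/(K+p)}$. Quantize $\zz$ to a $\delta$-net
of the unit ball with at most $(3/\delta)^K$ points. Use the schedule of
Appendix A, for which $g(1),\dots,g(N-1)$ are independent copies of $\bar g$. By
common randomness, give each net point an independent symbol $\sigma(n)$ in each
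slot. The symbol is uniform on $\{\pm1\}$ if $(1+e^{-g(n)})/2\le4/g(n)$, and
uniform on the complex unit disc otherwise. The sensor sends
$\sigma(n)\sqrt{\epsilon(n)/\tau}\,\mathbf f(n)$, which uses at most the
scheduled energy.

Under maximum likelihood decoding, the pairwise error probability is at most
$\exp\{-\sum_ng(n)|\sigma(n)-\sigma'(n)|^2/4\}$. The mean of one factor over the
symbols is $(1+e^{-g(n)})/2$ for signs. For the disc it is at most $4/g(n)$, by
extending the integral to the plane. The union bound gives
\[
\EE\|\zz-\hat\zz\|^p\le\delta^p+2^p(3/\delta)^Ke^{-(N-1)R_0}=O(\delta^p).
\]
The claim follows because $\|\A^N\|=e^{\lambda N+o(N)}$.

\textit{Part 2.} Both $\zz$ and $\hat\zz$ lie in the unit ball, so
$\|\A^N(\zz-\hat\zz)\|^p\le(2\|\A^N\|)^{p-2}\|\A^N(\zz-\hat\zz)\|^2$.

\textit{Part 3.} A stabilizing scheme has $\EE\|\x(N)\|^2\le J+1$ for infinitely
many $N$. Let the noise density be bounded away from zero on the ball of radius
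$2\delta$. To send $\zz$, run the scheme for $N$ slots on a simulated plant with
$\w(0)=\delta(\zz+\mathbf U)$. Here $\mathbf U$ is uniform on the unit ball, and
$\mathbf U$ and the later noise come from the common randomness. The density of
this $\w(0)$ is at most a constant times the original density, uniformly in
$\zz$. So $\EE\|\x(N)\|^2$ stays bounded along those $N$.

The decoder knows $\mathbf U$ and $\x(N)-\A^{N-1}\w(0)$. It can therefore
compute $\A^N\zz-\A\x(N)/\delta$. Projecting this vector onto the convex set
$\{\A^N\zz':\|\zz'\|\le1\}$ does not increase its distance from $\A^N\zz$. This
gives codes with bounded error, so $\nu_2(\A)\ge0$.

\subsection{Proof of Theorem \ref{thm:ach}}

By \eqref{eq:suff}, we can choose $r>\rho$ with $2\log r<\Lambda(\kappa_p)$ and
$\log c<\nu_p(\A)$. Fix $m$, $s$ and $h$ as in Section \ref{sec:test}. There are
arbitrarily large $N$ with a block code such that
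\begin{equation}\label{eq:code}
\EE\|\A^N(\zz-\hat\zz)\|^p\le c^{-pN}\qquad\text{for all }\|\zz\|\le1 .
\end{equation}
At the start of a cycle, define the Lyapunov function
\[
V=L^2+\|\ee\|^pL^{2-p}=L^2(1+\chi^p).
\]
Condition on the past up to the start time $n$ of the cycle, and write $\EE_n$
for the conditional expectation. Let $\xi=\sum_{j\ge0}r^{-j-1}\|\w(n+j)\|$. The
transmissions in the cycle depend on the plant only through $\ee$, so $\xi$ is
conditionally independent of $(T,I,\hat\zz)$. Minkowski's inequality and
\eqref{eq:par} give
\begin{equation}\label{eq:xi}
\EE_n(r^N\xi/L_0)^p\le c^{-pN}.
\end{equation}

\textit{Step 1: Drift over one cycle.} The error after the update is
$\ee'=ZL\A^N(\zz-\hat\zz)+\sum_{j<T+N}\A^{T+N-1-j}\w(n+j)$. The sum has norm at
most $C_Ar^{T+N}\xi\le ZL\,r^N\xi/L_0$. We also have $L'\ge c^{-N}ZL$ and
$(L')^2\le L_0^2+c^{-2N}Z^2L^2$. So the next value $V'$ satisfies
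\[
V'\le L_0^2+Z^2L^2\Big\{c^{-2N}+2^{p-1}c^{(p-2)N}
\Big[\|\A^N(\zz-\hat\zz)\|^p+(r^N\xi/L_0)^p\Big]\Big\}.
\]
Given the outcome of the test, \eqref{eq:code} applies on $\{\chi\le M^I\}$. On
$\{\chi>M^I\}$ we have $\|\A^N(\zz-\hat\zz)\|\le2C_Ar^N\chi/M^I$. Use
\eqref{eq:miss} for this last contribution, and \eqref{eq:total},
\eqref{eq:code} and \eqref{eq:xi} for the others. We obtain
\begin{equation}\label{eq:drift}
\EE_nV'\le L_0^2+C_2\Big[e^{sd}c^{-2N}+e^{-(1-s)d}(c^{p-2}r^p)^N\Big]V,
\end{equation}
where $C_2$ does not depend on $N$, $d$ or $W$.

By \eqref{eq:par}, $c^{2N}=e^{(1-2/p)d}$ and
$(c^{p-2}r^p)^N=c^{4N/(p-2)}=e^{2d/p}$. The bracket in \eqref{eq:drift} thus
equals $2e^{-(1-2/p-s)d}$. Since $s<1-2/p$ and $c>1$, it tends to zero as
$N\to\infty$. Fix $N$ satisfying \eqref{eq:code} and so large that
$\EE_nV'\le L_0^2+V/2$. Initially $V=L_0^2$, so $\EE V\le2L_0^2$ at the start of
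every cycle.

\textit{Step 2: Cost within a cycle.} For $0\le j<T+N$,
\[
\|\x(n+j)-\hat\x(n+j)\|\le C_Ar^j(\|\ee\|+\xi)
\le C_Ar^jL\max\{M^I,\chi\}(1+\xi/L_0).
\]
Square this bound and sum the geometric series. By \eqref{eq:total},
\eqref{eq:xi} and the independence of $\xi$, the total squared error in the
cycle has conditional expectation at most $C_3V$. The constant $C_3$ does not
depend on the noise. The first $n'$ slots lie within the first $n'$ cycles, so
\[
\sum_{n<n'}\EE\|\x(n)-\hat\x(n)\|^2\le2C_3L_0^2\,n'\qquad\text{for all }n'.
\]
This is the MSE bound, since $L_0$ is proportional to $W$.

\textit{Step 3: The state.} We have
$\x(n+1)=(\A-\B\boldsymbol\Xi)\x(n)+\B\boldsymbol\Xi(\x(n)-\hat\x(n))+\w(n)$.
The norms of the powers of $\A-\B\boldsymbol\Xi$ are summable, and
$\EE\|\w(n)\|^2\le W^2$. Young's convolution inequality now gives $J\le CW^2$.

\subsection{Proof of Theorem \ref{thm:exact}}

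The impossibility statement and the lower bound on $\Gamma$ are Theorem
\ref{thm:conv}.

\textit{Part 1.} Let $2\lambda<\Lambda(\kappa_p)$. By continuity, choose
$p'\in(2,p)$ such that $2\lambda<\Lambda(\kappa_{p'})$ and the assumed side
condition also holds at $p'$. If $p'<p_0$, then Lemma \ref{lem:code}, part 1,
and \eqref{eq:p0} give
\[
\nu_{p'}(\A)\ge\frac{R_0}{K+p'}-\lambda
>\frac{\Lambda(\kappa_{p'})}{4-p'}-\lambda>\frac{p'-2}{4-p'}\,\lambda .
\]
Under the other side condition, Lemma \ref{lem:code}, part 2, gives
\[
p'\nu_{p'}(\A)>\frac{4(p'-2)}{4-p'}\,\lambda-(p'-2)\lambda
=p'\,\frac{p'-2}{4-p'}\,\lambda .
\]
In both cases \eqref{eq:suff} holds at $p'$. The noise has a finite moment of
order $p'$, so Theorem \ref{thm:ach} gives $J<\infty$.

\textit{Part 2.} Take any $a$ with $\rho e^{-\Lambda(\kappa_p)/2}<a<\rho$. Then
$a>1$. The process $a^{-n}\x(n)$ follows the controllable plant $(\A/a,\B)$,
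with control $a^{-n-1}\uu(n)$ and noise $a^{-n-1}\w(n)$. This noise is
independent and has uniformly bounded moments of each order $p'<p$. The spectral
radius $\rho/a$ lies in $(1,e^{\Lambda(\kappa_p)/2})$, and $p_0$ is unchanged.
The argument of Part 1 and Theorem \ref{thm:ach} therefore stabilize the scaled
plant. Hence $\EE\|\x(n)\|^2=O(na^{2n})$ and $\Gamma\le a^2$. Letting
$a\downarrow\rho e^{-\Lambda(\kappa_p)/2}$ completes the proof.

\end{document}
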